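\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A short proof of acceleration for weakly-quasi-convex optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guminov, Gasnikov and Kuruzov proved that $k$ steps of the Sequential Subspace Optimization method minimize an $L$-smooth $\alpha$-weakly-quasi-convex function to accuracy $2LR^2/(\alpha^2k^2)$, where $R$ is the initial distance to the minimizer. We derive this bound by summing a single one-line inequality. The only tool is a fixed concave quadratic, which is additive on orthogonal vectors. The same quadratic gives a direct proof of their theorem on Nemirovski's conjugate gradients method. No assumption is added and no constant is lost.
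\end{abstract}

\section*{Introduction}

Convergence proofs for first-order methods often use only a small part of convexity, namely the comparison of the current point with a minimizer. Keeping this comparison alone, and weakening it by a factor $\alpha$, leads to the class of $\alpha$-weakly-quasi-convex functions, also called quasar-convex. Such objectives occur in learning linear dynamical systems \cite{HMR} and generalized linear models \cite{WW}.

The Sequential Subspace Optimization method (SESOP) of Narkiss and Zibulevsky \cite{NZ} descends from Nemirovski's orth-method \cite{Nem}. Guminov, Gasnikov and Kuruzov \cite[Theorem~2]{GGK} showed that its error on this class is at most $2LR^2/(\alpha^2k^2)$. Hinder, Sidford and Sohoni \cite{HSS} later proved that this order is optimal for deterministic first-order methods.

The proof in \cite{GGK} follows \cite{NZ}. It forms a weighted sum $S$ of all past errors and bounds it by the Cauchy--Schwarz inequality. The Pythagorean theorem and a summation by parts then make $S$ reappear under a square root. The last error is extracted from the resulting quadratic inequality by maximizing over $S$. The analysis with inexact gradients in \cite{KS} builds on this scheme, and the recent paper \cite[Proposition~3.2]{KDG} refers to it for the convex case.

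A second family of proofs comes from Nesterov's method \cite{Nes} and uses potentials or estimate sequences; see \cite{BG}. These arguments follow an additional sequence of points, through its distance to the solution or through the lower models that it minimizes. In this way Diakonikolas and Orecchia \cite{DO} treat Nemirovski's plane search for convex objectives, and \cite{HSS,BM} treat other accelerated methods for weakly-quasi-convex ones.

In this paper we give a proof (Theorem~\ref{th:sesop}) that needs neither the inequality for $S$ nor an additional sequence of points. Each iteration is charged one value of a concave quadratic $h$. By orthogonality the charges add up to a single value of $h$, and this value is at most $\max h$. Theorem~\ref{th:cg} applies the same argument to the other main result of \cite{GGK}, on conjugate gradients under quadratic growth.

The theorems belong to \cite{GGK}, and the properties of the iterates that we use go back to Nemirovski \cite{Nem,NY}. Bounding the error by a concave quadratic in a weighted sum of gradients is close in form to Pe\~na's analysis of gradient methods through the convex conjugate \cite{Pena}. Our contribution is the short derivation. The last section explains how it relates to the usual potential.

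\section*{Preliminaries}

We minimize a differentiable function $f:\R^n\to\R$ whose gradient is Lipschitz with constant $L>0$ in the Euclidean norm. Such a function is called $L$-smooth. Its set of minimizers $\mathcal X^*$ is assumed nonempty, and $f^*$ is the minimal value. For iterates $x_k$ we write $\eps_k=f(x_k)-f^*$.

Smoothness enters only through the standard estimate for a gradient step. If $g=\nabla f(x)$, then $\|\nabla f(x-\frac tLg)-g\|\leq t\|g\|$ for $t\geq0$, and so
\begin{equation}\label{eq:step}
f(x)-f\Bigl(x-\frac gL\Bigr)=\frac1L\int_0^1\Bigl\langle\nabla f\Bigl(x-\frac tLg\Bigr),g\Bigr\rangle\,dt\geq\frac{\|g\|^2}{2L}.
\end{equation}

As in \cite{GGK}, the subproblems in the algorithms are assumed to have solutions. If there are several, any one may be taken.

\section{Conditions}

The first condition, taken from \cite{HMR}, replaces convexity.

\begin{definition}
Let $\alpha\in(0,1]$ and $x^*\in\mathcal X^*$. We call $f$ $\alpha$-weakly-quasi-convex ($\alpha$-WQC) with respect to $x^*$ if
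\[
f(x)-f^*\leq\frac1\alpha\langle\nabla f(x),x-x^*\rangle\qquad\text{for all }x\in\R^n.
\]
\end{definition}

The second replaces strong convexity and is needed only in Section~\ref{sec:cg}.

\begin{definition}
We say that $f$ has quadratic growth with constant $\mu>0$ if
\[
f(x)-f^*\geq\frac\mu2\dist(x,\mathcal X^*)^2\qquad\text{for all }x\in\R^n.
\]
\end{definition}

\section{Subspace optimization}

SESOP uses the weights $\omega_{-1}=0$ and $\omega_k=\frac12+\sqrt{\frac14+\omega_{k-1}^2}$ for $k\geq0$. Thus $\omega_0=1$ and $\omega_k\geq\omega_{k-1}+\frac12$, and we have
\begin{equation}\label{eq:weights}
\omega_k^2-\omega_k=\omega_{k-1}^2,\qquad \omega_k\geq\frac{k+2}2\qquad(k\geq0).
\end{equation}
Each iteration searches along three directions: the gradient, the displacement from the starting point, and the weighted sum of the gradients seen so far.

\begin{algorithm}[ht]
\caption{SESOP$(f,x_0,T)$}
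\begin{algorithmic}[1]
\State $s_{-1}\gets0$
\For{$k=0$ to $T-1$}
\State $g_k\gets\nabla f(x_k)$,\quad $s_k\gets s_{k-1}+\omega_kg_k$
\State $x_{k+1}\gets$ a minimizer of $f$ on $x_k+V_k$, where $V_k=\Lin\{g_k,\ x_k-x_0,\ s_k\}$
\EndFor
\State \Return $x_T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:sesop}
Suppose that $f$ is $L$-smooth and $\alpha$-WQC with respect to $x^*\in\mathcal X^*$, and put $R=\|x_0-x^*\|$. For every $T\geq1$, the output of SESOP obeys
\[
f(x_T)-f^*\leq\frac{2LR^2}{\alpha^2(T+1)^2}.
\]
In particular, the error is at most $2LR^2/(\alpha^2T^2)$.
\end{theorem}

\begin{proof}
For $k\geq1$, minimality of $x_k$ gives $g_k\perp V_{k-1}$. Hence $g_k$ is orthogonal to $s_{k-1}$ and to $x_k-x_0=(x_k-x_{k-1})+(x_{k-1}-x_0)$. For $k=0$ both of these vectors are zero. Moreover, $x_k-g_k/L\in x_k+V_k$. So $\alpha$-WQC and \eqref{eq:step} give
\begin{equation}\label{eq:facts}
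\eps_k\leq\frac1\alpha\langle g_k,x_0-x^*\rangle,\qquad \eps_k-\eps_{k+1}\geq\frac{\|g_k\|^2}{2L}.
\end{equation}
The quadratic
\begin{equation}\label{eq:h}
h(s)=\frac1\alpha\langle s,x_0-x^*\rangle-\frac{\|s\|^2}{2L}
\end{equation}
has maximum $LR^2/(2\alpha^2)$, and $h(a+b)=h(a)+h(b)$ whenever $a\perp b$. Using \eqref{eq:weights}, \eqref{eq:facts} and $g_k\perp s_{k-1}$, in this order, we get
\begin{equation}\label{eq:line}
\omega_k^2\eps_{k+1}-\omega_{k-1}^2\eps_k=\omega_k\eps_k-\omega_k^2(\eps_k-\eps_{k+1})\leq h(\omega_kg_k)=h(s_k)-h(s_{k-1}).
\end{equation}
Summing over $0\leq k<T$ gives $\omega_{T-1}^2\eps_T\leq h(s_{T-1})\leq LR^2/(2\alpha^2)$, and $\omega_{T-1}\geq(T+1)/2$.
\end{proof}

The replacement of $T$ by $T+1$ comes only from the estimate of the weights. For convex objectives the bound is recorded in this form in \cite[Proposition~3.2]{KDG}.

\section{Nemirovski's conjugate gradients method}\label{sec:cg}

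This method \cite{NY} gives all gradients the same weight, and it separates the subspace search from the gradient step. The following statement is \cite[Theorem~3]{GGK}, where it is proved by contradiction.

\begin{algorithm}[ht]
\caption{CG$(f,x_0,T)$}
\begin{algorithmic}[1]
\State $q_0\gets0$
\For{$k=0$ to $T-1$}
\State $\hat x_k\gets$ a minimizer of $f$ on $x_0+\Lin\{x_k-x_0,\ q_k\}$
\State $g_k\gets\nabla f(\hat x_k)$,\quad $x_{k+1}\gets\hat x_k-g_k/L$,\quad $q_{k+1}\gets q_k+g_k$
\EndFor
\State \Return $x_T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:cg}
Suppose that $f$ is $L$-smooth, has quadratic growth with constant $\mu$, and is $\alpha$-WQC with respect to a minimizer $x^*$ nearest to $x_0$. If $T\geq\frac4{3\alpha}\sqrt{L/\mu}$, then the output of CG obeys
\[
f(x_T)-f^*\leq\frac34\bigl(f(x_0)-f^*\bigr).
\]
\end{theorem}

\begin{proof}
Minimality of $\hat x_k$ makes $g_k$ orthogonal to $q_k$ and to $\hat x_k-x_0$. Together with \eqref{eq:step}, it also gives $f(x_k)\geq f(\hat x_k)\geq f(x_{k+1})+\|g_k\|^2/(2L)$. Hence, for $0\leq k<T$,
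\[
\eps_T\leq f(\hat x_k)-f^*\leq\frac1\alpha\langle g_k,x_0-x^*\rangle,\qquad \eps_k-\eps_{k+1}\geq\frac{\|g_k\|^2}{2L}.
\]
With $h$ from \eqref{eq:h} and any constant weight $\omega>0$, it follows that
\[
\omega\eps_T-\omega^2(\eps_k-\eps_{k+1})\leq h(\omega g_k)=h(\omega q_{k+1})-h(\omega q_k).
\]
Sum over $k$, and then use quadratic growth at $x_0$ and the assumption on $T$:
\[
\omega T\eps_T-\omega^2(\eps_0-\eps_T)\leq\max h=\frac{L\|x_0-x^*\|^2}{2\alpha^2}\leq\frac{L\eps_0}{\alpha^2\mu}\leq\frac9{16}T^2\eps_0.
\]
For $\omega=\frac32T$ this reads $\frac{15}4\eps_T\leq\frac{45}{16}\eps_0$, which is the claim.
\end{proof}

\section{Discussion}

Inequality \eqref{eq:line} separates the two ingredients of SESOP. The recursion for the weights makes the left-hand side telescope, and the subspace search makes the right-hand side telescope. If each of the $T$ terms $h(\omega_kg_k)$ were bounded separately by $\max h$, we would get only the rate $O(1/T)$ of gradient descent. Additivity lets us pay $\max h$ once, and this is the factor $T$ gained by acceleration.

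To compare with potential proofs, put $z_k=x_0-\frac\alpha Ls_{k-1}$ and complete the square:
\[
h(s_{k-1})=\frac L{2\alpha^2}\bigl(R^2-\|z_k-x^*\|^2\bigr).
\]
Thus \eqref{eq:line} is equivalent to the monotonicity of $\omega_{k-1}^2\eps_k+\frac L{2\alpha^2}\|z_k-x^*\|^2$, a potential of the familiar type \cite{BG,HSS}. The gain from working with $h$ is that the points $z_k$, their step size and their coupling with $x_k$ never have to be introduced. The two coefficients of $h$ are read off from \eqref{eq:facts}, and $h$ is evaluated at a vector that the method already stores.

Finally, the proof shows what happens when the subproblems are solved inexactly. Suppose that the decrease in \eqref{eq:facts} is kept but orthogonality is not, and put
\[
\delta_k=\frac1\alpha\langle g_k,x_k-x_0\rangle+\frac1L\langle g_k,s_{k-1}\rangle.
\]
Since $h(a)+h(b)=h(a+b)+\langle a,b\rangle/L$ for all $a$ and $b$, the last member of \eqref{eq:line} acquires the extra term $\omega_k\delta_k$. By \eqref{eq:weights} we have $\sum_{k<T}\omega_k=\omega_{T-1}^2$, and therefore
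\[
f(x_T)-f^*\leq\frac{2LR^2}{\alpha^2(T+1)^2}+\max_{0\leq k<T}\delta_k.
\]
So these errors do not accumulate. Related results on inexact searches are given in \cite{NGGD,KS}.

\begin{thebibliography}{99}

\bibitem{BG} N.~Bansal, A.~Gupta. Potential-function proofs for first-order methods. arXiv:1712.04581 (2017).

\bibitem{BM} J.~Bu, M.~Mesbahi. A note on Nesterov's accelerated method in nonconvex optimization: a weak estimate sequence approach. arXiv:2006.08548 (2020).

\bibitem{DO} J.~Diakonikolas, L.~Orecchia. Conjugate gradients and accelerated methods unified: the approximate duality gap view. arXiv:1907.00289 (2019).

\bibitem{GGK} S.~Guminov, A.~Gasnikov, I.~Kuruzov. Accelerated methods for weakly-quasi-convex optimization problems. arXiv:1710.00797 (first version 2017).

\bibitem{HMR} M.~Hardt, T.~Ma, B.~Recht. Gradient descent learns linear dynamical systems. \emph{J. Mach. Learn. Res.} 19 (2018).

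\bibitem{HSS} O.~Hinder, A.~Sidford, N.~Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. \emph{COLT}, PMLR 125, 1894--1938 (2020).

\bibitem{KDG} I.~Kuruzov, I.~Dorofeev, A.~Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727 (2026).

\bibitem{KS} I.~Kuruzov, F.~Stonyakin. Sequential subspace optimization for quasar-convex optimization problems with inexact gradient. arXiv:2108.06297 (2021).

\bibitem{NZ} G.~Narkiss, M.~Zibulevsky. Sequential subspace optimization method for large-scale unconstrained problems. Technical report, Technion (2005).

\bibitem{Nem} A.~Nemirovski. Orth-method for smooth convex optimization (in Russian). \emph{Izvestia AN SSSR, Ser. Tekhnicheskaya Kibernetika}, no.~2 (1982).

\bibitem{NY} A.~Nemirovski, D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley (1983).

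\bibitem{Nes} Yu.~Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Math. Dokl.} 27, 372--376 (1983).

\bibitem{NGGD} Yu.~Nesterov, A.~Gasnikov, S.~Guminov, P.~Dvurechensky. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. arXiv:1809.05895 (2018).

\bibitem{Pena} J.~Pe\~na. Convergence of first-order methods via the convex conjugate. arXiv:1707.09084 (2017).

\bibitem{WW} J.-K.~Wang, A.~Wibisono. Continuized acceleration for quasar convex functions in non-convex optimization. \emph{ICLR} (2023).

\end{thebibliography}

\end{document}
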